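# Exact volatility of price-taking agents with asymmetric information at moderate learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run price volatility of the on-line market model of Berg et al. in its inefficient regime. The agents are price takers with a threshold-linear investment rule, and their learning rates may differ. We prove that their investments approach an explicit Gibbs law at a temperature set by the volatility. This yields a closed equation for the volatility and the mean payoff of each type of agent. The root-mean-square learning rate must be less than 2 for $\alpha_c<\alpha<\alpha^\star$, and at most 1 for $\alpha>\alpha^\star$. The mean initial investment equals the mean return, and the thermodynamic limit precedes the long-time limit. No stationarity ansatz is made.

## 1. Introduction

Statistical mechanics has been better at predicting what adaptive agents do on average than at predicting how much their markets fluctuate. In the Minority Game (MG) and its relatives, time averages follow from a minimisation problem. Fluctuations involve the full time course of the correlation and response functions, and are usually only estimated [4].

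The market with private information of Berg et al. [1] shows this difference clearly. Its mean prices do not depend on the learning rate, whereas simulations show a volatility that grows with it. De Martino and Galla [2] derived the persistent order parameters from a batch version of the dynamics. They left the volatility open, noted that it differs between the batch and on-line rules, and suggested turning to simplified models. They also asked how agents with different learning rates fare against each other.

We answer both questions for the on-line rule with price takers, under the restrictions stated in the abstract. The volatility is
$$\mathcal V=\frac{H/\alpha}{1-f/2},$$
where $H$ is the static inefficiency of [1,2]. The quantity $f$ is the population mean of the learning rate times the frequency of trading. It is an explicit function of $\mathcal V$, so the equation closes.

The idea of a product Gibbs law at a self-consistent temperature is due to Marsili and Challet [3], who derived one heuristically for the MG. They assumed that the noise strength depends neither on the state of the world nor on time. Averaging the noise over states was later justified for quadratic observables of stochastic gradient descent in least squares [5]. Finite-time mean-field limits for smooth nonlinear models with centred data are obtained in [6,7]; see also [8]. The present update rule is a randomised Bregman–Kaczmarz method, whose usual energy estimate [9] gives upper bounds on the error.

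Two features require a different argument here. The average price relaxes within a few rounds and adds fluctuations of its own. Also, the temperature is generated by the market and could in principle oscillate for ever. Section 3 reduces the market to a diffusion with a time-dependent temperature. Section 4 proves that this temperature settles, by combining the two laws of thermodynamics with a transport inequality of the dimensional type studied in [10,11].

## 2. Model definitions and main result

### 2.1. The market

There are $N$ agents and $\Omega$ states, with $\Omega/N\to\alpha$. The return in state $\omega$ is $R^\omega=\bar R+\tilde R^\omega/\sqrt N$, where $\bar R>0$ and the $\tilde R^\omega$ are independent $N(0,\lambda^2)$ variables, $\lambda>0$. The signals $k_i^\omega$ are independent fair signs. Returns and signals are quenched.

In round $\ell$ a state $\omega$ is drawn uniformly, independently of the past. Agent $i$ invests $z_{i\sigma}=(u_{i\sigma})_+$ under signal $\sigma=\pm$, and the price is $p^\omega=N^{-1}\sum_i z_{i,k_i^\omega}$. The agent earns $Q_i=z_{i,k_i^\omega}(R^\omega-p^\omega)$ and updates
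$$u_{i\sigma}(\ell+1)=u_{i\sigma}(\ell)+\Gamma_i\,\delta_{\sigma,k_i^\omega}\,(R^\omega-p^\omega).\tag{1}$$
This is the on-line rule of [2] at $\eta=0$.

Write
$$u_{i\sigma}=\Gamma_iU_{i\sigma},\qquad U_{i\sigma}=c+d_i+\sigma w_i,\qquad c(0)=0,\quad w(0)=w^0 .$$
By (1), the $d_i$ do not change and $c$ is common to all agents. Put
$$\Phi_i(c,w_i)=\frac{\Gamma_i}4\sum_\sigma (U_{i\sigma})_+^2,\qquad a_i=\frac12\sum_\sigma\mathbf 1\{U_{i\sigma}>0\}.$$
Then $x_i=\frac12(z_{i+}+z_{i-})=\partial_c\Phi_i$ and $y_i=\frac12(z_{i+}-z_{i-})=\partial_{w_i}\Phi_i$. The number $a_i$ is the fraction of signals under which agent $i$ trades.

We assume that $\Gamma_i$, $1/\Gamma_i$, $d_i$ and $w_i^0$ are deterministic and uniformly bounded. The empirical law of $(\Gamma_i,d_i)$ converges to that of a pair $(\Gamma,d)$, and we set $\gamma_k=\mathbb E\Gamma^k$. We also assume
$$N^{-1}\textstyle\sum_ix_i(0)\to\bar R.\tag{2}$$
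The effective process of [2] obeys the same constraint. An example is $u_{i\sigma}(0)=\bar R$.

### 2.2. Static order parameters

Let $Z$ be standard normal and $Z_\theta=\operatorname{sign}(Z)(|Z|-\theta)_+$. The function
$$\alpha(\theta)=\mathbb EZ_\theta^2+(\lambda/\bar R)^2(\mathbb E|Z_\theta|)^2$$
decreases from $\alpha^\star=1+2\lambda^2/(\pi\bar R^2)$ at $\theta=0$. Let $\theta_c$ solve $\lambda^2\mathbb E|Z_\theta|=\bar R^2\theta$, and put $\alpha_c=\alpha(\theta_c)$.

In the *$1+0$ phase*, $\alpha_c<\alpha<\alpha^\star$, define $\theta$ by $\alpha(\theta)=\alpha$. In the *$2$-phase*, $\alpha>\alpha^\star$, set $\theta=0$. In both cases let
$$\mathsf y=\frac{\lambda Z_\theta}{\sqrt{\alpha-\mathbb EZ_\theta^2}},\qquad \phi_0=\mathbb P(|Z|<\theta),\qquad h=(\lambda^2+\mathbb E\mathsf y^2)\Big(1-\frac{1-\phi_0}\alpha\Big)^2.$$
These are the order parameters of [1,2], with $h=H/\alpha$. Since $\mathbb EZ_\theta^2=1-\phi_0-\theta\,\mathbb E|Z_\theta|$, we have $1-\phi_0<\alpha$. Moreover $\mathbb E|\mathsf y|=\bar R$ in the $1+0$ phase, and $\mathbb E|\mathsf y|<\bar R$ in the $2$-phase.

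Let $B$ be the $\Omega\times N$ matrix with rows $b_\omega=k^\omega/\sqrt N$, and let $\Lambda=\theta\sqrt{\alpha h}$. Define $y^*$ as the minimiser of least norm of
$$\tfrac12|\tilde R-By|^2+\Lambda\|y\|_1 .\tag{3}$$
The number $y_i^*$ measures how strongly agent $i$ uses the signal in equilibrium.

### 2.3. The result

For $T>0$ we define a law $\mathbb P_T$ of one agent. First draw $(\Gamma,d)$ and, independently, $\mathsf y$.

- In the $1+0$ phase, the agent never invests if $\mathsf y=0$. Otherwise it invests only under the signal $\operatorname{sign}\mathsf y$. The amount is $\Gamma U_+$, where $U$ has density proportional to
$$\exp\{-[\Gamma U_+^2/4-|\mathsf y|U]/T\}.\tag{4}$$
- In the $2$-phase, $z_\sigma=\Gamma(c+d+\sigma w)_+$, where $w$ has density proportional to
$$\exp\{-[\Phi(c,w)-\mathsf yw]/T\}.\tag{5}$$
The constant $c$ is fixed by $\mathbb E_Tx=\bar R$. It exists and is unique by Section 4.3.

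Put $f_T=\mathbb E_T[\Gamma a]$. We say that a quantity *averages to* $A$ if its mean $A_{N,t}$ over the first $\lfloor2\Omega t\rfloor$ rounds satisfies
$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb P(|A_{N,t}-A|>\delta)=0\quad\text{for every }\delta>0 .$$

**Theorem.** *Let $\alpha>\alpha_c$ and $\alpha\ne\alpha^\star$, and make the assumptions of Section 2.1. Suppose that $\gamma_2<4$ in the $1+0$ phase, and that $\gamma_2\le1$ in the $2$-phase. Then*
$$4T\,(1-f_T/2)=h\tag{6}$$
*has a unique solution $T_*>0$. With $\mathcal V=4T_*$, the following hold for bounded Lipschitz functions $O$.*

1. *$N(R-p)^2$ averages to $\mathcal V$.*
2. *$N^{-1}\sum_iO(\Gamma_i,y_i^*,z_{i+},z_{i-})$ averages to $\mathbb E_{T_*}O$.*
3. *$N^{-1}\sum_iO(\Gamma_i,y_i^*)\,NQ_i$ averages to $-\frac{\mathcal V}2\,\mathbb E_{T_*}[O\,\Gamma a]$.*

In the notation of [2], $\mathcal V=d(0)$ and $\delta p^2=\mathcal V-h$. Part 3 with $O=1$ shows that the agents' total loss per round is exactly $\delta p^2$.

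Let $\varphi$ and $\mathcal N$ be the standard normal density and distribution function. In the $1+0$ phase, (6) reads
$$\mathcal V\left\{1-\frac14\,\mathbb E\left[\Gamma\,\varpi\Big(|\mathsf y|\sqrt{\frac8{\Gamma\mathcal V}}\Big)\right]\right\}=\frac H\alpha,\qquad \varpi(r)=\frac{r\mathcal N(r)}{\varphi(r)+r\mathcal N(r)} .$$
The function $\varpi(r)/r$ is decreasing. Hence, in this phase, the faster of two agents with the same $\mathsf y\neq0$ loses more.

For a common rate $\Gamma\to0$, we obtain $\delta p^2\sim\Gamma h(1-\phi_0)/4$ in the $1+0$ phase. This is the linear growth observed in [1]. In the $2$-phase, with the initial propensities held fixed, Laplace's method gives
$$\delta p^2\sim\frac{\Gamma h}4\,[1+\mathbb P(|\mathsf y|<u^0+b)],\qquad \mathbb E\max(|\mathsf y|,u^0+b)=\bar R .$$
Here $u^0=\Gamma d$ is the mean of an agent's two initial propensities, and the second equation determines $b$. If $u^0\equiv\bar R$, the probability is positive. If a fraction $\delta$ of the agents starts at $\bar R/\delta$ and the rest at zero, it is at most $\delta$. Thus the volatility in the $2$-phase depends on the initial conditions, although $H$ does not.

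## 3. Reduction to an effective process

Brackets $\langle\cdot\rangle$ denote an average over states. Constants $C$ do not depend on $N$. We restrict the disorder to an event of probability tending to one, on which $\|B\|\le C$, $\langle\tilde R^4\rangle\le C$ and $\max|\tilde R^\omega|\le C\sqrt{\log N}$. The standard sub-Gaussian estimates that we use can be found in [12].

### 3.1. The quenched disorder

**Lemma 1.** *Fix $\delta>0$. With probability tending to one, every set $\mathcal S$ of at most $(\alpha-\delta)N$ agents satisfies*
$$|y|\le C\big(|By|+N^{-1/2}\|y_{\mathcal S^c}\|_1\big)\quad\text{for all }y.\tag{7}$$
*Moreover, every $l\in\mathbb R^{\mathcal S}$ is the restriction of some $B^T\bar v$ with $|\bar v|\le C|l|$ and $|(B^T\bar v)_i|\le C|l|/\sqrt N$ for $i\notin\mathcal S$.*

*Proof.* We first show, as in [13], that $|By|\ge1/C$ for unit vectors with at most $(\alpha-\delta/2)N$ nonzero entries. For vectors close to a $\delta'N$-sparse vector, with $\delta'$ small, this is the restricted isometry property. For any other fixed vector, Berry–Esseen and tensorisation give $\mathbb P(|By|\le r)\le(Cr)^\Omega$ for fixed $r>0$ and large $N$. These vectors have an $r$-net with at most $2^N(C/r)^{(\alpha-\delta/2)N}$ points. A union bound with small $r$ proves the claim.

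Apply the claim to the restriction of $y$ to $\mathcal S$ and its $\delta N/2$ largest other entries. The rest of $y$ has norm at most $C\|y_{\mathcal S^c}\|_1/\sqrt N$, which gives (7). The last assertion follows by applying Hahn–Banach to the functional $(By,y_{\mathcal S^c})\mapsto l\cdot y_{\mathcal S}$. ∎

Put $\varepsilon^*=\tilde R-By^*$ and $g=B^T\varepsilon^*$. Optimality in (3) gives $|g_i|\le\Lambda$ and $g_iy_i^*=\Lambda|y_i^*|$.

**Lemma 2.** *In probability, the empirical law of $(\Gamma_i,d_i,y_i^*)$ converges in the quadratic Wasserstein distance $W_2$ to that of $(\Gamma,d,\mathsf y)$. Also $\langle\varepsilon^{*2}\rangle\to h$ and $\langle\varepsilon^*\rangle=O_P(N^{-1/2})$. If $\theta>0$, the empirical law of $g_i/\Lambda$ converges to that of $(Z-Z_\theta)/\theta$.*

*Proof.* We follow Bayati and Montanari [14]. Start from $y^0=0$ and $r^0=\tilde R$. Let $y^{k+1}$ be the soft thresholding of $F^k=y^k+\alpha^{-1}B^Tr^k$ at level $\theta s_k$, and set
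$$r^{k+1}=\tilde R-By^{k+1}+\frac{1-\phi_0}\alpha\, r^k,\qquad \alpha s_0^2=\lambda^2,\quad \alpha s_{k+1}^2=\lambda^2+s_k^2\,\mathbb EZ_\theta^2 .$$
State evolution holds for matrices with independent sub-Gaussian entries [15,16]. It says that the joint empirical law of finitely many $F^k$ converges in $W_2$ to a centred Gaussian law. Its covariance satisfies
$$\alpha\operatorname{Cov}_{kl}=\lim\langle r^kr^l\rangle=\lambda^2+\lim y^k\cdot y^l/N .$$
The $s_k$ converge to $\lambda/(\alpha-\mathbb EZ_\theta^2)^{1/2}$. By Gaussian integration by parts, the recursion for the correlation of successive fields is asymptotically a contraction. Its ratio is $(1-\phi_0)/\alpha<1$ and its fixed point is $1$.

Successive iterates therefore approach each other. Given $\delta'>0$ and $k$ large, $\hat y=y^{k+1}$ satisfies $|B^T(\tilde R-B\hat y)-\hat g|\le\delta'\sqrt N$. Here $\hat g=\Lambda(F^k-\hat y)/(\theta s_k)$ is a subgradient of $\Lambda\|\cdot\|_1$ at $\hat y$, with $\hat g=0$ if $\theta=0$.

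For a small fixed $\delta$, Lemma 1 applies to $\mathcal S=\{i:|\hat g_i|\ge\Lambda-\delta\}$. Comparing the values of (3) at $y^*$ and $\hat y$ gives, for $\Delta=y^*-\hat y$,
$$\tfrac12|B\Delta|^2+\delta\|\Delta_{\mathcal S^c}\|_1\le\delta'\sqrt N\,|\Delta| .$$
By (7), $|\Delta|\le C\delta'\sqrt N$ when $\delta'$ is small. This gives the stated limits. Independence of the types follows from exchangeability of $y^*$.

Finally, reversing the sign of $(b_\omega,\tilde R^\omega)$ reverses that of $\varepsilon^*_\omega$ and changes no other component. This gives the bound on $\langle\varepsilon^*\rangle$. ∎

**Lemma 3.** *Let $\mathsf Q$ range over all products of a bounded number of factors, each equal to $B^TB$ or to a diagonal matrix with entries in $[-1,1]$. Then, in probability,*
$$\sup_{\mathsf Q}\big\langle\|\mathsf Qb_\omega\|_\infty\big\rangle\to0,\qquad \sup_{\mathsf Q}\Big\langle\big|b_\omega\cdot\mathsf Qb_\omega-\langle b\cdot\mathsf Qb\rangle\big|\Big\rangle\to0 .$$

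*Proof.* Fix $n\geq2$ and a set $I$ of $n$ rows. Write $B^TB=M_0+B_I^TB_I$ and condition on $M_0$. The products $\mathsf Q_0$ formed with $M_0$ have a $1/n$-net of size $e^{CN\log n}$.

For an $n\times n$ matrix $W$ with $\|W\|_F\le1$, the Hanson–Wright inequality applies to $\operatorname{tr}(WB_I\mathsf Q_0B_I^T)$. Deviations of size $r\ge1$ from the mean have probability at most $2e^{-Nr/C}$. For given signs and indices $i(\omega)$, the sum $\sum_{\omega\in I}\pm(\mathsf Q_0b_\omega)_{i(\omega)}$ is sub-Gaussian with variance $Cn/N$. Union bounds give, for all $I$ and $\mathsf Q_0$ at once,
$$\big\|B_I\mathsf Q_0B_I^T-N^{-1}(\operatorname{tr}\mathsf Q_0)\,\mathrm{Id}\big\|_F\le C\log n,\qquad \sum_{\omega\in I}\|\mathsf Q_0b_\omega\|_\infty\le C\sqrt{n\log n}.$$

Now $\mathsf QB_I^T$ is a sum of boundedly many terms $\mathsf Q_0B_I^T(B_I\mathsf Q_1B_I^T)\cdots(B_I\mathsf Q_jB_I^T)$, with each $\mathsf Q_l$ formed from $M_0$. Hence $\sum_{I}\|\mathsf Qb_\omega\|_\infty\le C\sqrt n\log n$. Likewise $B_I\mathsf QB_I^T$ is within $C\log n$ of a scalar matrix in Frobenius norm. Averaging over $I$ bounds both suprema by $C\log n/\sqrt n$, and $n$ is arbitrary. ∎

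### 3.2. The effective process

Put $X(c,w)=N^{-1}\sum_ix_i$. Let $R_N=\|y^*\|_1/N$ in the $1+0$ phase and $R_N=\bar R$ in the $2$-phase, so that $R_N\to\bar R$. Define $c(w)$ by $X(c(w),w)=R_N$, and set $Y(w)=y(c(w),w)$ and
$$G(w)=\min_c\Big\{\sum_i\Phi_i(c,w_i)-NR_Nc\Big\}-y^*\cdot w .$$
The function $G$ is convex and $\nabla G=Y-y^*$. Almost everywhere, its Hessian is $\operatorname{diag}(\Gamma_ia_i)$ minus a positive matrix of rank one. In particular $Y$ is Lipschitz.

We shall use the elementary bounds
$$\begin{gathered}-C(1+|w|^2/N)\le c(w)\le C,\qquad \partial_cX\ge\frac{NX^2}{C|z|^2},\\ |y(c,w)-Y(w)|^2\le CN\,|c-c(w)|\,|X(c,w)-R_N| .\end{gathered}\tag{8}$$
The first follows from $X=R_N$, and the second from Cauchy–Schwarz. The third holds because all $z_{i\sigma}$ move in the same direction when $c$ changes.

Given a step function $T(s)\ge h/5$ on $[0,t]$, the *effective process* is the diffusion in $\mathbb R^\Omega$
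$$dv=\varepsilon\,ds+\sqrt{2T}\,dW,\qquad \varepsilon=\tilde R-BY(w),\qquad w=w^0+B^Tv,\quad v(0)=0,\tag{9}$$
with $c=c(w)$. Expectation over the Brownian motion is written $\mathbb E'$. Set
$$D(s)=\mathbb E'\langle\varepsilon^2\rangle,\qquad f(s)=\mathbb E'\,N^{-1}\textstyle\sum_i\Gamma_ia_i .$$
We write $f_O(s)$ for the latter mean with the extra weights $O_i=O(\Gamma_i,y_i^*)$.

The next two properties hold with constants depending only on $t$ and $\int T$. First, for any numbers $l_i$ and any $s\ge\delta$,
$$N^{-1}\textstyle\sum_i\mathbb P'(|w_i(s)-l_i|\le\delta)\le C\delta^{1/4}.\tag{10}$$
Indeed, during the last $\delta$ units of time each $w_i$ receives a fresh Gaussian increment of variance at least $\delta/C$. The drift exceeds $\delta^{3/4}$ for an expected fraction at most $C\delta^{1/2}$ of the agents.

Second, $w(s)$ is a Lipschitz function of $W$, so $X(c,w(s))$ has variance $O(1/N)$. Define the number $\bar c(s)$ by $\mathbb E'X(\bar c,w(s))=R_N$. By (8), $c(w(s))-\bar c(s)\to0$ in probability. Replacing $c(w)$ by $\bar c$ therefore changes $\mathbb E'G$ by $o(N)$. By (10), it changes $f$ and $f_O$ by $o(1)$ for $s>0$.

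**Proposition 1.** *Assume $\gamma_1<2$. Fix $t$, $\delta>0$ and the test functions of the theorem. For large $N$, with probability at least $1-\delta$, there is a step function $T\ge h/5$ with $\int_0^tT\le C(t,\delta)$ and*
$$\int_0^t|T(4-f)-D|\,ds\le\delta .\tag{11}$$
*For this $T$, the sums over the first $\lfloor 2\Omega t\rfloor$ rounds of the three quantities in the theorem, divided by $2\Omega$, equal respectively*
$$4\int_0^tT,\qquad \int_0^t\mathbb E'N^{-1}\sum_iO(\Gamma_i,y_i^*,z_{i+},z_{i-}),\qquad -2\int_0^tTf_O .$$
*The first two errors are at most $\delta$. The third is at most $C_0(1+\mathbb E'|z(t)|^2/N)$, with $C_0$ independent of $t$.*

In (9) the function $T$ is held fixed, and $W$ is independent of the market.

### 3.3. Replacing the sampling noise

Fix $n$ and $\tau$, and consider the recursion
$$\varepsilon^k=\tilde R-B\phi^k(w^k),\qquad w^{k+1}=w^k+B^T(\tau\varepsilon^k+\xi^k).\tag{12}$$
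The maps $\phi^k$ act coordinatewise and have bounded first three derivatives. Let
$$\Psi(\xi)=\sum_i\psi_i(w_i^n)+\sum_\omega\rho(\varepsilon^n_\omega),$$
where $\psi_i$ and $\rho$ have bounded second and third derivatives. All values and slopes at zero are bounded. We assume that $\rho$ is either a polynomial of degree at most two, or vanishes on $[-A,A]$. Put $\vartheta=0$ in the first case and $\vartheta=A^{-2}$ in the second.

Consider a compensated jump process whose coordinate $\omega$ jumps at rate $2$ by a predictable amount $s_\omega$, with $|s_\omega|\le K$. Let $\xi^k$ be its increment over the block $[k\tau,(k+1)\tau]$, and let $\nu_k$ be the integral of $2\langle s^2\rangle$ over this block. Let $\zeta^k$ be independent standard Gaussian vectors, and let $\mathbb E'$ average over them.

**Lemma 4.** *We have $|\Psi(\xi)-\mathbb E'\Psi(\sqrt\nu\,\zeta)|\le N[\vartheta\,O_P(1)+o_P(1)]$, where the term $O_P(1)$ is uniform in $A$.*

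*Proof.* Fix the disorder, a point $\xi$, a block $k$ and numbers $s_\omega$. Put $r=1+|\xi|/\sqrt N$. Let $\chi^j_\omega$ be the change in $w^j$ when $\xi^k_\omega$ increases by $s_\omega$. Then
$$\chi^j_\omega=s_\omega\mathsf Q^jb_\omega+\sum_{j'<j}J^{jj'}E^{j'}_\omega .$$
Here $E^j_{i\omega}=O((\chi^j_{i\omega})^2)$ is the first-order Taylor remainder of $\phi^j_i$. The matrices $J^{jj'}$ are bounded and independent of $\omega$. Each $\mathsf Q^j$ is a bounded linear combination of the products in Lemma 3.

By induction, the $N\times\Omega$ matrices $\chi^j$ have bounded norm. Indeed, if $\chi^j$ does, then $E^j$ has bounded absolute row and column sums, so its norm is bounded by Schur's test. Since $|E^j_\omega|\le C\|\chi^j_\omega\|_\infty$, Lemma 3 and a second induction give
$$\big\langle\|\chi^j_\omega\|_\infty+|\chi_\omega^j-s_\omega\mathsf Q^jb_\omega|\big\rangle=o(1).\tag{13}$$

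The first-order remainder of $\Psi$ is exactly $\sum_jp^j\cdot E^j_\omega$ plus the Taylor remainders of the $\psi_i$ and of $\rho$. The vectors $p^j$ are independent of $\omega$ and satisfy $|p^j|\le Cr\sqrt N$. We treat these terms in turn.

Coordinates with $|p_i^j|>A'r$ contribute at most $Cr/A'$ on average over $\omega$, because the rows of $\chi^j$ have bounded norm. The same is true of their contribution to $\partial_\omega^2\Psi$. On the other coordinates, (13) allows us to replace $E^j_{i\omega}$ by $\frac12s_\omega^2\phi_i^{j\prime\prime}(\mathsf Q^jb_\omega)_i^2$. The resulting quadratic form in $b_\omega$ may be replaced by its average over states, by Lemma 3. We then let $A'\to\infty$. The remainders of the $\psi_i$ and of a quadratic $\rho$ are handled in the same way.

Suppose instead that $\rho$ vanishes on $[-A,A]$. The matrix of changes in $\varepsilon^n$ has bounded norm, so only states with $|\varepsilon^n_\omega|>A-C$ contribute. There are at most $CNr^2/A^2$ of them, and each contributes at most $C/N$ to the average.

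Writing $\Delta_k$ for the Laplacian in $\xi^k$, we have shown that, uniformly in $\xi$ and $s$,
$$\Big\langle\Big|\Psi(\xi+s_\omega\mathbf 1^k_\omega)-\Psi(\xi)-s_\omega\partial_\omega\Psi-\frac{s_\omega^2}{2\Omega}\Delta_k\Psi\Big|\Big\rangle\le(C\vartheta+o(1))\,r^2 .\tag{14}$$

Put $\mathcal U(\xi,\nu)=\mathbb E'\Psi(\xi+\sqrt\nu\,\zeta)$, so that $\partial_{\nu_k}\mathcal U=\frac12\Delta_k\mathcal U$. Fix $\bar\nu$, and let $\xi(s)$ and $\nu(s)$ be the increments and variances accumulated by time $s$. Apply Dynkin's formula to $\mathcal U(\xi(s),\bar\nu-\nu(s))$, stopping before any variance argument becomes negative.

By (14), the drift is at most $N(C\vartheta+o(1))\sup r^2$. The possible jumps are at most $Cr\sqrt N$ each, and their absolute values sum to at most $Cr^2N$. The martingale part thus has variance $O(N^{3/2})$.

Finally, use all $\bar\nu$ in a finite grid of mesh $\delta$, and round $\nu$ upwards. Rounding costs $O_P(N\sqrt\delta)$, and $\delta$ is arbitrary. ∎

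### 3.4. Proof of Proposition 1

Let the rounds occur at Poisson rate $2\Omega$, so that each state is drawn at rate $2$. Constants may now depend on $t$. Write
$$e^\omega=\sqrt N(R^\omega-p^\omega)=\varepsilon^\omega+m,\qquad \varepsilon=\tilde R-By,\qquad m=\sqrt N(\bar R-X).$$
A round in state $\omega$ adds $e^\omega b_\omega/2$ to $w$ and $e^\omega/(2\sqrt N)$ to $c$.

*Step 1: a priori bounds.* Let $\mathcal E=\sum_{i\sigma}[\Gamma_i(U_{i\sigma})_+^2/4-\bar RU_{i\sigma}/2]$. In one round $\mathcal E$ increases by at most
$$\tfrac12e(\tilde R^\omega-e)+\tfrac14(\gamma_1+o(1))e^2\le C(\tilde R^\omega)^2-e^2/C .$$
Stop the process when the sum of $(\tilde R^\omega)^2$ over past rounds exceeds $CN$. For large $C$, this happens before time $t+1$ with probability tending to zero. Quantities in expectations are set to zero after this time. Up to it,
$$|z|^2\le CN,\qquad |c|\le C,\qquad \textstyle\sum_{\text{rounds}}e^2\le CN.\tag{15}$$
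In particular $\mathbb E\int(\langle e^2\rangle+m^2)\,ds\le C$.

*Step 2: the fast variable.* In one round,
$$m\mapsto m-\tfrac12\tilde fe,\qquad \tilde f=\frac1N\sum_i\Gamma_i\int_0^1\mathbf 1\{U_{i,k_i^\omega}+re/\sqrt N>0\}\,dr<2 .\tag{16}$$
If $|e|\le\bar R\sqrt N/8$, the price stays above $\bar R/2$ during the update. Then $\tilde f\ge1/C$ by Cauchy–Schwarz and (15). By (15), only $C$ rounds are exceptions.

Hence $|m|$ is bounded by a geometrically weighted sum of $|m(0)|$ and of the values $|\varepsilon^\omega|$ drawn in earlier rounds. By (2), $m(0)=o(\sqrt N)$. Put $\operatorname{tail}_A(\varepsilon)=\langle(|\varepsilon|-A)_+^2\rangle$. Jensen's inequality gives
$$\mathbb E\int_0^s\operatorname{tail}_{CA}(e)\le C\,\mathbb E\int_0^s\operatorname{tail}_A(\varepsilon)+o(1).\tag{17}$$

*Step 3: discretisation.* Let $\mathcal M$ be the compensated process with jumps $e^\omega/2$ in coordinate $\omega$. Let $\mathcal M^K$ be the same process with $e$ clipped to $[-K,K]$. Let $P$ subtract the average over states. Since $c$ is bounded, the component of the accumulated jumps along the constant vector has bounded norm. Together with (8), this gives
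$$w(s)=w^0+B^T\Big[\int_0^sP\varepsilon^\circ+\mathcal M(s)\Big]+o_P(\sqrt N),\qquad \varepsilon^\circ=\tilde R-BY(w).$$
It also gives $\mathbb E\int\langle(\varepsilon-\varepsilon^\circ)^2\rangle\to0$.

Let $\hat w^k,\hat\varepsilon^k$ solve (12), driven by the increments of $\mathcal M^K$. For $\phi^k$ take $y(c^k,\cdot)$ mollified at scale $\tau$, where $c^k$ is $c(\hat w^k)$ rounded to $\tau\mathbb Z$. With arbitrarily high probability, $(c^k)$ lies in a fixed finite set. Lemma 4 therefore applies. Let $\check w^k,\check\varepsilon^k$ denote the corresponding Gaussian recursion.

For deterministic $(c^k)$ and $\nu$, the Gaussian recursion has two properties, on the event $\|B\|\le C$:
$$\mathbb E\langle\check\varepsilon^k\rangle^2=O(1/N),\qquad \mathbb E\langle(\check\varepsilon^k)^4\rangle\le C.\tag{18}$$
The first follows by reversing the signs of $(b_\omega,\tilde R^\omega,\zeta_\omega)$.

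For the second, delete row $\omega$ and call the resulting iterates $w^{k,\omega}$. They are independent of $b_\omega$, so $\tilde R^\omega-b_\omega\cdot\phi^k(w^{k,\omega})$ has bounded fourth moment. Also
$$|\check w^{k+1}-w^{k+1,\omega}|\le C|\check w^k-w^{k,\omega}|+\tau|\tilde R^\omega-b_\omega\cdot\phi^k(w^{k,\omega})|+C|\zeta^k_\omega| .$$
Induction gives the bound.

A finite grid in $\nu$ and Lemma 4 now show that $\langle\hat\varepsilon^k\rangle\to0$ in probability. They also show that $\operatorname{tail}_A(\hat\varepsilon^k)\to0$ in probability as $N\to\infty$ and then $A\to\infty$.

We may thus insert $P$ in the drift of $\hat w$. Since $Y$ is Lipschitz, Gronwall's lemma gives
$$\max_{k\tau\le s}|w(k\tau)-\hat w^k|^2\le C\sup_{[0,s]}|\mathcal M-\mathcal M^K|^2+N[O_P(\tau)+o_P(1)].\tag{19}$$
The constant $C$ and the term $O_P(\tau)$ are uniform in $K$ and $\tau$. By Doob's inequality, the supremum has mean at most $CN\,\mathbb E\int_0^s\operatorname{tail}_K(e)$.

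*Step 4: uniform integrability.* Define
$$\mathfrak u(s)=\lim_{A\to\infty}\limsup_N\mathbb E\operatorname{tail}_A(\varepsilon^\circ(s)).$$
The variable in this expectation is bounded, by (15). Choose grids containing $s$ and use (19) together with the tail bound for $\hat\varepsilon$. Letting $\tau\to0$ gives $\mathfrak u(s)\le C\limsup_N\mathbb E\int_0^s\operatorname{tail}_K(e)$.

Now let $K\to\infty$. By (17), $\mathfrak u(s)\le C\int_0^s\mathfrak u$, so $\mathfrak u=0$. Thus $\varepsilon^2$, $e^2$ and $m^2$ are uniformly integrable over states, times and realisations. In particular $\sup|m|=o_P(\sqrt N)$.

*Step 5: comparison with the effective process.* On each block let $T$ be the time average of $\langle e^2\rangle/4$. Since
$$\varepsilon^*\cdot(\varepsilon-\varepsilon^*)=g\cdot(y^*-y)\ge\Lambda N(R_N-X),\tag{20}$$
Lemma 2 gives $\varepsilon^*\cdot e\ge\Omega h-o_P(N)$ at all times. Hence $T\ge h/5$ with probability tending to one. Step 1 gives $\int T=O_P(1)$.

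Call a quantity *negligible* if it tends to zero in probability as $N\to\infty$, then $\tau\to0$, then $K\to\infty$. By Step 4, $\sum_k|\nu_k-2\tau T(k\tau)|$ is negligible.

Lemma 4 and Gaussian concentration give $X(c^k,\check w^k)=R_N+O(\tau)+o_P(1)$. By (8), the Gaussian recursion is therefore an Euler scheme for (9) with negligible mean-square error per coordinate.

Combine this with (19) and Lemma 4. The following are negligible in $L^1(ds)$: the mean $\langle\varepsilon\rangle$, the difference $\langle\varepsilon^2\rangle-D$, and the difference between a population average of uniformly Lipschitz functions of $w_i$ and its effective mean. Apply the last statement to $X(c,\cdot)$ for a grid of values of $c$. The slope bound in (8) shows that $c-\bar c$ is negligible. By (10), the difference $N^{-1}\sum\Gamma_ia_i-f$ is negligible as well. So is the variation $f(s)-f(k\tau)$ within blocks, again in $L^1(ds)$.

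We also have
$$N^{-1}\textstyle\sum_i\Gamma_i\mathbf 1\{U_{i,k_i^\omega}>0\}=N^{-1}\sum_i\Gamma_ia_i+N^{-1/2}b_\omega\cdot l$$
for a vector $l$ with bounded entries. The last term has mean square $O(1/N)$ over states. Using (10) and Step 4, we conclude that
$$N^{-1}\textstyle\sum_{\text{rounds}}|\tilde f-f(k\tau)|\,(e^2+m^2)\quad\text{is negligible},\tag{21}$$
where $k$ is the block containing the round.

*Step 6: self-consistency.* Square (16) and sum over a block:
$$\textstyle\sum(\tilde fem-\tilde f^2e^2/4)=m^2_{\rm start}-m^2_{\rm end}=o_P(N).$$
Use (21) and divide by $f(k\tau)$, which is bounded below by (8). By Step 4, sums over rounds may be replaced by their compensators. Thus the block integrals of $m\langle e\rangle-f\langle e^2\rangle/4$ have negligible total absolute value. Since
$$\langle e^2\rangle=\langle\varepsilon^2\rangle+m\langle\varepsilon\rangle+m\langle e\rangle,$$
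we obtain (11).

The first two comparisons in the proposition follow from the definition of $T$ and from Step 5. The Poisson and deterministic clocks differ by $o_P(N)$ rounds, which are immaterial by Step 4.

For the third comparison, Taylor's formula shows that $\sum_{i\sigma}O_iz_{i\sigma}^2/(2\Gamma_i)$ changes in one round by exactly $\sum_iO_iQ_i+\frac12\hat fe^2$. Here $\hat f$ is defined as in (16), with the additional weights $2(1-r)O_i$. The proof of (21) applies to $\hat f-f_O$. Sum over rounds, and bound the final value of $|z|^2$ by applying Lemma 4 to a smoothed $z^2$. ∎

## 4. Ergodic steady states

### 4.1. General considerations

From now on we study (9), with $T$ supplied by Proposition 1 for some $\delta\le1$. We write $\mathbb E$ for $\mathbb E'$ and $\langle\!\langle\cdot\rangle\!\rangle$ for the time average over $[0,t]$. Constants no longer depend on $t$, and $o(1)$ refers to $N\to\infty$ followed by $t\to\infty$.

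The function $f_T$ is continuous and lies in $[0,\gamma_1]$, so (6) has a solution. Fix any solution $T_*$ and put
$$f_*=f_{T_*},\qquad r(s)=T(s)/T_*,\qquad L(r)=r-1-\log r .$$

Choose $z^*\ge0$ with $\frac12(z^*_{i+}-z^*_{i-})=y_i^*$ and mean entry $R_N$. In the $2$-phase we do this by adding a constant to $2(\sigma y_i^*)_+$. In the $1+0$ phase, $z^*_{i\sigma}=2(\sigma y^*_i)_+$ necessarily. Up to a constant of order $N$,
$$G(w)=\min_c\sum_{i\sigma}\big[\Gamma_i(U_{i\sigma})_+^2/4-z^*_{i\sigma}U_{i\sigma}/2\big].\tag{22}$$
Hence $G\ge-CN$.

Replace $(c,w)$ by $(c-\Lambda s,w+gs)$. This lowers $U_{i\sigma}$ by $(\Lambda-\sigma g_i)s$, which vanishes wherever $z^*_{i\sigma}>0$. Thus $G(w^0+gs)\le G(w^0)\le CN$.

The process $\tilde v=v-\varepsilon^*s$ has drift $-B\nabla G$. Convexity of $G$ gives
$$\frac{d}{ds}\frac12\mathbb E|\tilde v|^2\le G(w^0+gs)-\mathbb EG(w)+\Omega T\le CN(1+T).\tag{23}$$

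**Lemma 5.** *We have $\int_0^sT\le C(1+s)$ and $\mathbb E|\tilde v(s)|^2\le CN(1+s)$. Moreover,*
$$\Big\langle\!\!\Big\langle(2-f_*)\frac{(r-1)^2}r-(f-f_*)(r-1)\Big\rangle\!\!\Big\rangle\le o(1).\tag{24}$$

*Proof.* Let $J=D-h-Tf$. By (11), $J=4T-2Tf-h$ up to an error of integral at most $1$.

Every column of $B$ has squared norm $\Omega/N$. The Laplacian of $G$ in the variable $v$ therefore has mean $\Omega f+O(1)$. Itô's formula gives the first law,
$$\Omega\int_0^sJ=G(w^0)-\mathbb EG(w(s))+\varepsilon^*\cdot\mathbb E\tilde v(s)+o(N).\tag{25}$$
By (23), $\int_0^sJ\le C+C(s+\int_0^sT)^{1/2}$. Since $f\le\gamma_1+o(1)$ and $\gamma_1<2$, the first two assertions follow. We also get $\langle\!\langle J\rangle\!\rangle\le o(1)$.

Let $\varrho$ be the density of $\tilde v(s)$ and $S$ its differential entropy. The entropy production formula [17] gives
$$S'=\mathbb E[B\nabla G\cdot\nabla\log\varrho]+T\,\mathbb E|\nabla\log\varrho|^2\ge\Omega f-O(1)-\mathbb E|B\nabla G|^2/T .$$
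Here we completed a square and integrated by parts. By (20), with $X=R_N$, we have $|B\nabla G|^2=|\varepsilon-\varepsilon^*|^2\le|\varepsilon|^2-|\varepsilon^*|^2$. This is the second law,
$$S'\ge-\Omega J/T-o(N).$$

The second-moment bound gives $S(t)\le CN\log(2+t)$. Girsanov's formula bounds the relative entropy of $v(1)$ with respect to the driftless Gaussian by $CN$, so $S(1)\ge-CN$. Hence $\langle\!\langle J/T\rangle\!\rangle\ge-o(1)$.

Subtracting the two laws yields $\langle\!\langle J/T_*-J/T\rangle\!\rangle\le o(1)$. Substituting $J=4T-2Tf-h$ and $h=2T_*(2-f_*)$ gives (24). ∎

Inequality (24) says that the temperature can keep varying only if the trading activity varies with it. The next lemma will limit how far the activity can move.

**Lemma 6.** *Let $\Pi$ be an orthogonal projection of rank $n$, and put $V=\Pi\tilde v$. Let $\mu$ be a density on the range of $\Pi$ with finite second moment and entropy. Let $V'(s)$ be the image of $V(s)$ under the optimal quadratic transport to $\mu$. Then, for almost every $s$,*
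$$\frac d{ds}\frac12W_2^2(\operatorname{Law}V,\mu)\le\mathbb E(V'-V)\cdot B\nabla G+T_*[S(V)-S(\mu)]+nT_*L(r).$$

*Proof.* Let $\varrho$ now be the density of $V$. Its Fisher information is integrable away from $s=0$ [17]. It solves the continuity equation with velocity $-\mathbb E[\Pi B\nabla G\mid V]-T\nabla\log\varrho$. By [18, Theorem 8.4.7], the left side equals
$$\mathbb E(V'-V)\cdot(B\nabla G+T\nabla\log\varrho).$$

Put $\beta=[S(V)-S(\mu)]/n$. The function $e^{S/n}$ is concave along transport geodesics [19], and $\nabla\log\varrho$ is a subgradient of $-S$ [18, Section 10.4]. Therefore
$$\mathbb E(V'-V)\cdot\nabla\log\varrho\le n(1-e^{-\beta}).$$
Finally, $\max_\beta[T(1-e^{-\beta})-T_*\beta]=T_*L(r)$. ∎

**Lemma 7.** *Let $f_{\max}\ge f_*$ and $\kappa>0$ satisfy $f_{\max}+\kappa<2$. Suppose that $f\le f_{\max}+o(1)$ after a fixed time, and that*
$$\langle\!\langle(f-f_*)^2\rangle\!\rangle\le2\kappa^2\langle\!\langle L(r)\rangle\!\rangle+o(1).\tag{26}$$
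*Then $\langle\!\langle|r-1|\rangle\!\rangle$ and $\langle\!\langle L(r)\rangle\!\rangle$ tend to zero.*

*Proof.* The integrand of (24) also equals $(2-f)(r-1)^2/r-(f-f_*)(1-1/r)$. Use this form when $r\ge1$, and the original form when $r\le1$. Apart from the $o(1)$ error, the integrand is at least
$$(2-f_{\max})\frac{(r-1)^2}r-\frac{(f-f_*)^2}{2\kappa}-\frac\kappa2\min\{(r-1)^2,(1-1/r)^2\}.$$
Half the minimum is at most $L(1/r)=(r-1)^2/r-L(r)$. Averaging and using (26) gives
$$(2-f_{\max}-\kappa)\,\langle\!\langle(r-1)^2/r\rangle\!\rangle\le o(1).$$
The initial time interval contributes $O(1/t)$. Since $\langle\!\langle r\rangle\!\rangle\le C$, both conclusions follow. ∎

It remains to prove (26) in each phase. We write $\mathrm{KL}$ for relative entropy.

### 4.2. The $1+0$ phase

Fix a small $\delta>0$, to be sent to zero last. Define
$$\mathcal S=\{i:|g_i|\ge\Lambda-\delta\},\qquad \mathcal A=\{i:|y_i^*|\ge\delta\}\subset\mathcal S,\qquad \sigma_i=\operatorname{sign}g_i .$$
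By Lemma 2, $|\mathcal S\setminus\mathcal A|\le C\delta N$. Lemma 1 applies to $\mathcal S$ with a constant independent of $\delta$. We have
$$U_{i\sigma}=d_i+\sigma(w^0+B^T\tilde v)_i+(c+\Lambda s)-(\Lambda-\sigma g_i)s .\tag{27}$$
For $i\in\mathcal S$, put $\hat U_i(\tilde v)=d_i+\sigma_i(w^0+B^T\tilde v)_i$. Call $(i,\sigma)$ *inactive* unless $i\in\mathcal S$ and $\sigma=\sigma_i$. Inactive pairs have $z^*_{i\sigma}=0$ and $\Lambda-\sigma g_i\ge\delta$.

Let $\Pi$ project onto the span of the columns of $B$ indexed by $\mathcal A$. Then $V$ and $(\hat U_i)_{i\in\mathcal A}$ determine each other affinely. Let $\mu$ be the law of $V$ under which these $\hat U_i$ are independent, with the laws $\mu_i$ given by (4) at $T_*$ and $\mathsf y=y_i^*$. The centred sixth moment of $\mu_i$ is at most $C\delta^{-6}$, and its mean is at least $-C/\delta$.

By Lemma 1, choose $\bar v$ so that $\hat U_i(\bar v)$ is the mean of $\mu_i$ on $\mathcal A$ and equals $-\delta^{-3/2}$ on $\mathcal S\setminus\mathcal A$. Then $|\bar v|^2\le C_\delta N$, and the entries of $B^T\bar v$ outside $\mathcal S$ are bounded by $C_\delta$. Let $\Pi_\perp$ project orthogonally to all columns in $\mathcal S$. We compare $\tilde v$ with
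$$\tilde v'=V'+(1-\Pi)\bar v+\Pi_\perp\int_0^s\sqrt{2T}\,dW,\qquad w'=w^0+gs+B^T\tilde v'.$$

The noise cancels in $\Pi_\perp(\tilde v-\tilde v')$. Itô's formula, Lemma 6 and convexity of $G$ give
$$\begin{aligned}&\frac12\frac d{ds}\Big[W_2^2(\operatorname{Law}V,\mu)+\mathbb E|(1-\Pi)(\tilde v-\tilde v')|^2\Big]\\&\qquad\le\mathbb EG(w')-\mathbb EG(w)+T_*[S(V)-S(\mu)]+NT_*L(r)+C\delta NT .\end{aligned}\tag{28}$$
The expression in brackets on the left starts below $C_\delta N$.

To bound $G(w')$, take $c=-\Lambda s$ in (22). By Lemma 1, each entry of $B^T(V'-\mathbb EV')$ is a linear combination of the independent centred $\hat U_i$, with coefficient vector of bounded norm. Its sixth moment is thus at most $C\delta^{-6}$. The Brownian term in $w'$ vanishes on $\mathcal S$ and has variance at most $C(1+s)$ elsewhere. We use $(x-A)_+^2\le x^6/A^4$ and distinguish three cases.

- A pair $(i,\sigma_i)$ with $i\in\mathcal A$ contributes its mean energy under $\mu_i$.
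- A pair $(i,\sigma_i)$ with $i\in\mathcal S\setminus\mathcal A$ contributes at most $C+|y_i^*|\delta^{-3/2}\le C\delta^{-1/2}$.
- An inactive pair contributes at most $C_\delta/(1+s)$, because of the last term in (27).

To bound $\mathbb EG(w)$ below, use $\bar c$ and keep the pairs of the first kind. Every other term in (22) is at least $-C\delta^2$. For the pairs kept, $U_{i\sigma_i}$ is a deterministic translate of $\hat U_i$, so it has the same entropy. Subadditivity of entropy and integration of (28) yield
$$\Big\langle\!\!\Big\langle\frac1N\sum_{i\in\mathcal A}\mathrm{KL}(\operatorname{Law}U_{i\sigma_i}\,\|\,\mu_i)\Big\rangle\!\!\Big\rangle\le\langle\!\langle L(r)\rangle\!\rangle+C\sqrt\delta+o(1).\tag{29}$$

Next we show that inactive pairs stop trading. The constraint $\mathbb EX=R_N$ gives $\sum_{\mathcal A}\Gamma_i\mathbb EU_{i\sigma_i}\le CN$. By (27) and Lemma 5,
$$\bar c+\Lambda s\le C\sqrt{1+s}.$$
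Chebyshev's inequality then bounds the expected fraction of inactive pairs with $U_{i\sigma}>0$ by $C_\delta/(1+s)$. After a fixed time we also have $\bar c+d_i<0$ for all $i$, so that $a_i\le\frac12$. We may thus take $f_{\max}=\gamma_1/2$.

By Pinsker's inequality, the mean of $\frac12\mathbf 1\{U_{i\sigma_i}>0\}$ differs from its value under $\mu_i$ by at most $\sqrt{\mathrm{KL}/8}$. Apply Cauchy–Schwarz and (29), and let $\delta\to0$. This proves (26) with $\kappa=\sqrt{\gamma_2}/4$. Since $\gamma_2<4$, we have $f_{\max}+\kappa<2$.

### 4.3. The $2$-phase

Here $g=0$, but a change of $c$ is no longer a translation of the active propensities. For one agent, let $\mu_c$ be the law (5) at temperature $T_*$. Let $\psi(c)$ be $-T_*$ times the logarithm of its normalising integral, so that $\psi'(c)=\mu_c(x)$. Put
$$\mathcal B(c,c_*)=[\psi(c)-\psi(c_*)-\psi'(c_*)(c-c_*)]/T_* .$$

**Lemma 8.** *For all $c$, $c_*$ and all values of the agent's parameters,*
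$$|\mu_c(a)-\mu_{c_*}(a)|\le1.35\sqrt{\mathcal B(c,c_*)} .$$

*Proof.* By translation, scaling and symmetry, take $\Gamma=T_*=1$, $d=0$ and $\mathsf y\ge0$. Put $P_\sigma=\mu_c(U_\sigma>0)$ and $\bar z_\sigma=\mu_c(z_\sigma)$. Integration by parts gives $\bar z_+-\bar z_-=2\mathsf y$, so $\bar z_\sigma'=\psi''$.

The density of $U_\sigma$ at $u$ is proportional to
$$\exp\{-u_+^2/4-(2c-u)_+^2/4+\sigma\mathsf yu\}.$$
Its logarithmic derivative in $c$ is $-z_{-\sigma}$ plus a constant, and this increases with $u$. Hence $P_\sigma$ and $E_\sigma=\bar z_\sigma/P_\sigma$ are nondecreasing in $c$. It follows that
$$\psi''\ge E_\sigma P_\sigma',\qquad P_\sigma'=-\operatorname{Cov}(\mathbf 1\{U_\sigma>0\},z_{-\sigma}).\tag{30}$$

Let $I=\varphi\circ\mathcal N^{-1}$. We use Caffarelli's theorem [20] in one dimension. If the potential of a law has curvature at least $k$, the law is an increasing $k^{-1/2}$-Lipschitz image of a standard normal variable. If the curvature is at most $k$, its density at the $p$-quantile is at most $\sqrt k\,I(p)$. In our case the curvature is $a\le1$.

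We claim that
$$P_\sigma'\le\sqrt2\,I(P_\sigma).\tag{31}$$
For $c\ge0$ we have $a\ge\frac12$. The variable $-z_{-\sigma}$ is then an increasing $\sqrt2$-Lipschitz function of the Gaussian variable $Z$ that represents $U_\sigma$. The covariance in (30) is at most $\sqrt2\operatorname{Cov}(\mathbf 1\{U_\sigma>0\},Z)=\sqrt2I(P_\sigma)$.

For $c\le0$ we have $a\le\frac12$. Differentiate $P_\sigma=\mu_c(U_{-\sigma}<2c)$. The result is twice the density of $U_\sigma$ at zero, minus the nonnegative covariance of $\mathbf 1\{U_\sigma>0\}$ and $z_\sigma$. This again gives (31).

Consider $\sigma=+$. For $c\le0$, the law of $U_+$ given $U_+>0$ has density proportional to $e^{-u^2/4+\mathsf yu}$. Therefore $E_+\ge2/\sqrt\pi$ for every $c$. Also $P_+'\le1/\sqrt\pi$ by (31). Now $\mathcal B$ is the double integral of $\psi''$ from $c_*$ to $c$. Changing variables to $P_+$ gives
$$\mathcal B\ge(\Delta P_+)^2,\qquad \Delta P_\sigma=P_\sigma(c)-P_\sigma(c_*).$$

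For $\sigma=-$, we use
$$I(p)^2\le k_0p,\qquad k_0=e^{1/8}/\sqrt{2\pi}<0.4521 .$$
For $p\ge\frac12$ this is immediate. For $p=1-\mathcal N(x)$ with $x\ge0$, it follows from Birnbaum's bound [21],
$$\varphi(x)/p\le\tfrac12\big(x+\sqrt{x^2+4}\big)\le e^{x/2}.$$
The density bound yields $\bar z_-\ge\int_0^{P_-}p\,dp/I(p)$, and hence $E_-\ge\frac23\sqrt{P_-/k_0}$. By (30) and (31),
$$\mathcal B\ge\frac{\sqrt2}{3k_0}\iint\sqrt{p/p'}\,dp\,dp'\ge\frac{\sqrt2}{9k_0}(\Delta P_-)^2 .$$
Here $p'$ lies between $P_-(c_*)$ and $P_-(c)$, and $p$ lies between $P_-(c_*)$ and $p'$. The second inequality uses $p/p'\ge|p-P_-(c_*)|/|p'-P_-(c_*)|$.

Thus $|\Delta P_-|\le1.7\sqrt{\mathcal B}$. Since $\mu_c(a)=\frac12(P_++P_-)$, the lemma follows. ∎

The same formulas show that $\psi''=-\operatorname{Cov}(z_+,z_-)>0$. For $c\le0$, in the scaled variables, $\psi''=\bar z_+\bar z_-=\psi'^2-\mathsf y^2$. Hence $\psi'$ increases from $|\mathsf y|$ to infinity. Since $\mathbb E|\mathsf y|<\bar R$, the constant in (5) exists and is unique. Let $c_*$ be its value at $T_*$.

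Apply Lemma 6 with $\Pi$ the projection onto the range of $B$. By Lemma 1, $V$ and $w$ are related by an affine bijection whose linear part has bounded inverse. Choose $\mu$ so that the $w_i$ are independent with laws $\mu_{i,c_*}$. The initial squared distance is at most $CN$.

Convexity bounds the drift term in Lemma 6 by $\mathbb EG(w')-\mathbb EG(w)$, where $w'=w^0+B^TV'$. Bound $G(w')$ above by using $c_*$, and evaluate $\mathbb EG(w)$ using $\bar c$. Lemma 2 gives $\sum_i\psi_i'(c_*)=N\bar R+o(N)$. Subadditivity of entropy then yields
$$\Big\langle\!\!\Big\langle\frac1N\sum_i\big[\mathrm{KL}(\operatorname{Law}w_i\,\|\,\mu_{i,\bar c})+\mathcal B_i(\bar c,c_*)\big]\Big\rangle\!\!\Big\rangle\le\langle\!\langle L(r)\rangle\!\rangle+o(1).\tag{32}$$

At fixed $c$, the values of $a_i$ lie in an interval of length $\frac12$. Pinsker's inequality, Lemma 8 and Cauchy–Schwarz give
$$|\mathbb Ea_i-\mu_{i,c_*}(a_i)|^2\le\big(\tfrac18+1.35^2\big)(\mathrm{KL}_i+\mathcal B_i)\le1.95\,(\mathrm{KL}_i+\mathcal B_i).\tag{33}$$
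So (26) holds with $\kappa^2=0.975\,\gamma_2<1$. Taking $f_{\max}=\gamma_1\le1$, we again have $f_{\max}+\kappa<2$.

### 4.4. Proof of the theorem

In both phases Lemma 7 gives $\langle\!\langle|T-T_*|\rangle\!\rangle\to0$. This holds for every solution $T_*$ of (6), so the solution is unique. Proposition 1 gives part 1.

Since $\langle\!\langle L(r)\rangle\!\rangle\to0$, the left sides of (29) and (32) vanish in the limit. In the $1+0$ phase, part 2 follows from Pinsker's inequality and the bound on inactive pairs. In the $2$-phase, strict convexity of $\psi$ first shows that $\bar c$ is close to $c_*$ for all but a vanishing fraction of times. Part 2 then follows in the same way.

These estimates and (33) also give $\langle\!\langle|f_O-\mathbb E_{T_*}[O\Gamma a]|\rangle\!\rangle\to0$. In particular $\langle\!\langle J\rangle\!\rangle\to0$, by (6). Equation (25) now shows that $\mathbb EG(w(t))=o(Nt)$.

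By (22), $|z|^2\le C(G+N)$. The third error in Proposition 1 is therefore $o(t)$, and part 3 follows. ∎

## 5. Concluding remarks

Within the stated range of learning rates, the volatility of the on-line market is determined by the static solution and one further scalar equation. The transient correlation and response functions are not needed. Half of the excess volatility in (6), namely $T_*f_*$, comes from the dispersion of prices across states. The other half comes from the fast fluctuations of the average price.

Several cases are not covered. We have not treated market-impact correction, for which the drift is no longer a gradient in the metric of the noise. We have also excluded the boundary $\alpha=\alpha^\star$ and have not exchanged the two limits. Condition (2) excludes the start from zero propensities used in the simulations of [2].

Finally, Proposition 1 needs only $\gamma_1<2$. The stronger condition in the $2$-phase enters only through Lemma 7, where it excludes persistent oscillations of the temperature. We do not know whether such oscillations occur for faster learning.
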